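# Convexity in the Robust Control of Partially Observable Failing Systems: A Short Proof Under a Sharp Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim (2016) introduced a maintenance model in which an adversary pays entropy penalties to distort both the posterior distribution and its transitions. The central structural theorem of that paper states that the robust value function is convex in the posterior. That theorem is false as stated, and we determine the parameters for which it is true. Given the discount factor $\alpha$ and the positional and transitional penalties $\theta_P$ and $\theta_T$, the value function is convex in every instance if and only if $\alpha\theta_P\le(1-\alpha)\theta_T$. Under this condition the proof takes a few lines, because an exponential transform turns the Bellman operator into a minimum of weighted geometric means. A two-state example, checkable by hand, refutes the unrestricted theorem as well as the accompanying claims of a convex stopping region and an optimal threshold policy. For two states, we recover a threshold policy for all penalties, provided failure raises the maintenance cost by a nonnegative amount no larger than the drop in one-period profit.

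*Keywords:* partially observable systems; robust control; relative entropy; convexity; optimal stopping.

*Subject classifications:* dynamic programming; games/group decisions: stochastic.

## 1. Introduction

When the condition of a machine is observed only through noisy signals, maintenance decisions rest on a posterior distribution over its hidden state. In the classical Bayesian model, the optimal profit is a convex function of this posterior, and much of the structure of the optimal policy follows from that fact. It is natural to ask whether convexity survives when the decision maker distrusts the model.

Kim (2016) posed this question as a game against an adversary, "nature," who may alter the current posterior and the law of the next one. Theorem 3 of that paper asserts convexity for all values of the penalty parameters. Our aim was a simpler proof of this theorem. **No proof at full strength is possible, because the theorem is false as stated.** We give instead a short proof on the largest set of parameters $(\alpha,\theta_P,\theta_T)$ on which it holds.

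We first show that if $\alpha\theta_P\le(1-\alpha)\theta_T$, then the value function $W$ has the stronger property that $\exp(-\alpha W/\theta_T)$ is concave (Theorem 1). The stronger property is easier to prove, since each operation in the transformed Bellman equation preserves it. We next locate a reversed inequality in the published proof and give an explicit counterexample (Proposition 1), which also refutes Proposition 3 and Theorem 4 of Kim (2016). We then show that every parameter triple outside our range admits a two-state counterexample (Theorem 2). Finally, we prove a two-state threshold result under a condition on the costs (Theorem 3). None of the proofs relies on a result of Kim (2016).

Convexity in the nominal model goes back to Åström (1969) and Smallwood and Sondik (1973). Our Lemma 2 is the classical fact behind it, and the mixing computation in Kim (2016, Equations (39)–(41)) is a form of the same fact. Osogami (2015) and Nakao et al. (2019) prove convexity for different robust models, in which the ambiguity concerns the transition and observation probabilities. The use of two entropy penalties in hidden-state problems appears in Hansen and Sargent (2007).

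Exponential transforms are standard in risk-sensitive control (Howard and Matheson 1972). Grand-Clément and Petrik (2022) use one to obtain convex formulations of regularized, fully observed robust problems. Our threshold proof adapts the monotonicity method of Albright (1979) and Lovejoy (1987); see also Krishnamurthy (2015). We know of no earlier correction or alternative proof of Kim's theorem.

## 2. The Nominal Model

We use the assumptions of Kim (2016). The hidden state is a Markov chain on $\{1,\dots,N\}$ with transition matrix $\mathbf P=(p_{ij})$, where $p_{ij}=0$ for $j<i$ and $p_{ii}<1$ for $i\ne N$. State $N$ is the absorbing failure state. In state $i$, the signal has density $f_i$ with respect to a $\sigma$-finite measure $\lambda$.

At each stage the decision maker either stops for maintenance (action 1) or continues (action 2). Stopping in state $i$ earns $h_1(i)=-C_{pi}<0$. Continuing earns $h_2(i)$, which is nonincreasing in $i$ and satisfies $h_2(1)>0>h_2(N)$. Profits are discounted by $\alpha\in(0,1)$. We call a choice of $N,\mathbf P,(f_i),h_1,h_2$ an *instance*.

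Let $\mathcal P$ be the probability simplex in $\mathbb R^N$, and write $|z|=\sum_j z_j$ for $z\in\mathbb R_+^N$. For $\pi\in\mathcal P$, define
$$z_y(\pi)=\Big(f_j(y)\sum_i\pi^{(i)}p_{ij}\Big)_{j=1}^N .$$
The next signal has density $|z_y(\pi)|$, and the signal $y$ leads to the posterior $z_y(\pi)/|z_y(\pi)|$. Let $\rho(\pi,\cdot)$ be the law of this posterior. For continuous $u:\mathcal P\to\mathbb R$,
$$(Ku)(\pi):=\int u\,d\rho(\pi,\cdot)=\int \tilde u\big(z_y(\pi)\big)\,\lambda(dy),\tag{1}$$
where $\tilde u(z)=|z|\,u(z/|z|)$ and $\tilde u(0)=0$. The function $\tilde u$ is continuous, and the integrand is bounded in absolute value by $\|u\|_\infty\sum_jf_j(y)$. Hence $Ku$ is continuous.

When $N=2$, we identify $\pi$ with the failure probability $x=\pi^{(2)}$. We write $q=x+p_{12}(1-x)$ for the predicted failure probability at the next stage.

## 3. The Robust Model

**Zero-Sum Game.** Fix $\theta_P\in(0,\infty]$ and $\theta_T\in(0,\infty)$. After the decision maker chooses action $a$ at posterior $\pi$, nature chooses $\upsilon\in\mathcal P$ and a probability measure $\eta$ on $\mathcal P$. The decision maker receives
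$$\sum_i\upsilon^{(i)}h_a(i)+\theta_P\,\mathcal R(\upsilon\mid\pi)+\theta_T\,\mathcal R\big(\eta\mid\rho(\pi,\cdot)\big),$$
where $\mathcal R$ is relative entropy. If $a=1$ the game ends, and otherwise the next posterior is drawn from $\eta$. The case $\theta_P=\infty$ means that $\upsilon=\pi$; this is Assumption 1 of Kim (2016). The *robust value function* $W$ is the max–min expected discounted payoff.

**Robust Dynamic Programming Equation.** For $a=1,2$, put
$$L_a(\pi)=\sum_i\pi^{(i)}e^{-h_a(i)/\theta_P},\qquad r_a(\pi)=-\theta_P\log L_a(\pi).$$
If $\theta_P=\infty$, put $r_a(\pi)=\sum_i\pi^{(i)}h_a(i)$ instead. For continuous $V$, define
$$HV=r_2-\theta_T\log K\big(e^{-\alpha V/\theta_T}\big),\qquad TV=\max\{r_1,HV\}.\tag{2}$$
The equation $W=TW$ is Equations (27)–(28) of Kim (2016). The *stopping region* is $\Sigma=\{\pi:r_1(\pi)>HW(\pi)\}$. Let $e_N$ be the posterior concentrated on failure.

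**Lemma 1.** *The operator $T$ is an $\alpha$-contraction on the continuous functions on $\mathcal P$. Its fixed point is $W$, and it is optimal to choose an action attaining the maximum in $TW$. Moreover, $e_N\in\Sigma$ if and only if*
$$h_2(N)<-(1-\alpha)C_{pN}.\tag{3}$$

The routine proof is in Appendix A. Lemma 1 of Kim (2016) asserts $e_N\in\Sigma$ without condition (3). All of our counterexamples satisfy (3), so they do not exploit this omission.

## 4. Structure of the Optimal Robust Policy

We first prove convexity in the parameter range where it holds, and then show that the range cannot be enlarged. We close with the two-state problem.

### 4.1. Convexity of the Robust Value Function

The only property of Bayesian updating that we need is the following classical one.

**Lemma 2.** *For any stochastic matrix $\mathbf P$, if $u$ is continuous and concave, then so is $Ku$.*

*Proof.* For nonzero $z,z'\in\mathbb R^N_+$, the point $(z+z')/|z+z'|$ is the average of $z/|z|$ and $z'/|z'|$ with weights proportional to $|z|$ and $|z'|$. Thus $\tilde u(z+z')\ge\tilde u(z)+\tilde u(z')$, and this is trivial if either vector is zero. Being positively homogeneous, $\tilde u$ is therefore concave. Since $z_y$ is linear, (1) is an integral of concave functions of $\pi$. □

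**Theorem 1.** *Suppose that*
$$\alpha\theta_P\le(1-\alpha)\theta_T.\tag{4}$$
*Then in every instance $\exp(-\alpha W/\theta_T)$ is concave on $\mathcal P$. In particular, $W$ is convex.*

*Proof.* Put $\kappa=\alpha\theta_P/\theta_T$, so that (4) reads $\kappa+\alpha\le1$. Let $u_k=\exp(-\alpha W_k/\theta_T)$, where $W_k=T^k0$. By (2),
$$u_0=1,\qquad u_{k+1}=\min\big\{L_1^{\kappa},\;L_2^{\kappa}\,(Ku_k)^{\alpha}\big\}.$$
The map $(s,t)\mapsto s^\kappa t^\alpha$ is a weighted geometric mean of $s$, $t$ and $1$, so it is concave and nondecreasing on $(0,\infty)^2$. The functions $L_a$ are linear, and $K$ preserves concavity. Hence, if $u_k$ is concave, so are both terms in the minimum, and so is $u_{k+1}$. The limit $u=\exp(-\alpha W/\theta_T)$ is therefore positive and concave, and $W=-(\theta_T/\alpha)\log u$ is convex. □

### 4.2. Failure of Convexity

The error in the published proof occurs in the second bound on $\mathscr C(\gamma_\beta)$ after Equation (40) of Kim (2016). That step uses
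$$e^{-(\hat\beta s+(1-\hat\beta)t)}\le\hat\beta e^{-s}+(1-\hat\beta)e^{-t}$$
inside the *decreasing* functional $-\theta_T\log\mathbb E[\,\cdot\,]$. This gives a lower bound on the preceding expression, whereas the proof needs an upper bound.

The following example shows that the conclusion itself fails. Its sensor occasionally reveals a failure. Nature can make that alarm likely at a bounded price, which caps the value of continuing.

**Proposition 1.** *Let $\alpha=1/2$, $\theta_T=1$ and $\theta_P\in[600,\infty]$. Take $N=2$ and*
$$p_{12}=\tfrac12,\qquad (h_2(1),h_2(2))=(7,-21),\qquad (C_{p1},C_{p2})=(8,40).$$
*Let the signal be a binary alarm, which sounds with probability $0$ in state 1 and $e^{-4}$ in state 2. Then*
$$W(0)=-8,\qquad W(\tfrac12)>-24,\qquad W(1)=-40.$$
*Stopping is strictly optimal at $x=0$ and $x=1$, and continuing is strictly optimal at $x=1/2$. Thus neither $W$ nor $\Sigma$ is convex, and no threshold policy is optimal.*

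*Proof.* Condition (3) reads $-21<-20$, so $1\in\Sigma$ and $W(1)=-40$. From $x$, the alarm sounds with probability $e^{-4}q$, where $q=(1+x)/2$, and sends the posterior to $1$. Otherwise the posterior is $t=q(1-e^{-4})/(1-e^{-4}q)\le q$. Therefore
$$HW(x)=r_2(x)-\log\Big(q\,e^{16}+(1-e^{-4}q)\,e^{-W(t)/2}\Big).\tag{5}$$

At $x=0$, dropping the second term inside the logarithm gives
$$HW(0)\le7-16+\log2<-8=r_1(0).$$
Hence $0\in\Sigma$ and $W(0)=-8$.

At $x=1/2$ we use Jensen's inequality and the lemma of Hoeffding (1963). Together they state that a random variable $Z$ with values in an interval of length $d$ satisfies
$$\mathbb EZ-\frac{d^2}{8\theta}\le-\theta\log\mathbb Ee^{-Z/\theta}\le\mathbb EZ .$$
Since $r_1$ is decreasing and $t\le3/4$, we obtain
$$W(t)\ge r_1(\tfrac34)\ge-32-\frac{128}{\theta_P},\qquad r_2(\tfrac12)\ge-7-\frac{98}{\theta_P},\qquad r_1(\tfrac12)\le-24.$$
For $\theta_P=\infty$ these hold with $1/\theta_P=0$. Each term inside the logarithm in (5) is at most $e^{16+64/\theta_P}$, so
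$$HW(\tfrac12)\ge-23-\log2-\frac{162}{\theta_P}>-23-0.70-0.27>-24\ge r_1(\tfrac12).\qquad\square$$

With $\theta_P=600$, this example contradicts Theorem 3 of Kim (2016). With $\theta_P=\infty$, it contradicts Proposition 3 and Theorem 4 of that paper.

The next result shows that (4) is exactly the right condition.

**Theorem 2.** *Suppose that $\alpha\theta_P>(1-\alpha)\theta_T$, where $\theta_P=\infty$ is allowed. Then $W$ is not convex in some instance that has two states, two signal values and equal maintenance costs, and that satisfies (3).*

The proof is in Appendix B. It expands $W$ to second order in the size of the rewards. The second-order term contains the discounted sum of expected posterior variances, a concave function, with a coefficient that is positive precisely when (4) fails.

### 4.3. Application to Bayesian Change Point Detection

For $N=2$, a threshold policy can be recovered by monotonicity, at the price of a condition on the costs.

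**Theorem 3.** *Let $N=2$, and suppose that*
$$0\le C_{p2}-C_{p1}\le h_2(1)-h_2(2).\tag{6}$$
*For all $\alpha,\theta_P,\theta_T$ and all signal densities, there is $\bar x\le1$ such that $\Sigma=\{x\in[0,1]:x>\bar x\}$. Moreover, $\bar x<1$ if and only if (3) holds.*

The proof is in Appendix C. A negative $\bar x$ means that it is always optimal to stop. Proposition 1 shows that the upper bound in (6) cannot be dropped.

The mining application of Kim (2016, Section 4.4) has $\theta_P=\infty$, $C_{p2}-C_{p1}=550$ and $h_2(1)-h_2(2)=180$. It satisfies neither (4) nor (6), and we make no claim about its optimal policy.

## 5. Conclusions

The robust value function is convex in every instance exactly when $\alpha\theta_P\le(1-\alpha)\theta_T$. In that range, convexity follows from the concavity of a geometric mean. Outside it, convexity can fail with two states, and in particular it can fail when only transitional ambiguity is present. For two states, the cost condition (6) guarantees a threshold policy whether or not the value function is convex.

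## Appendix A. Proof of Lemma 1

The operator $T$ preserves continuity, is monotone, and satisfies $T(V+c)\le TV+\alpha c$ for constants $c\ge0$. Hence it is an $\alpha$-contraction in the supremum norm. Let $V$ be its fixed point.

We use the Gibbs variational identity (see Dupuis and Ellis 1997). For bounded $Z$ and probability measures $\nu,\mu$, let $d\mu_*\propto e^{-Z/\theta}d\mu$. The definition of relative entropy gives
$$\int Z\,d\nu+\theta\mathcal R(\nu\mid\mu)=-\theta\log\int e^{-Z/\theta}d\mu+\theta\mathcal R(\nu\mid\mu_*).$$
The last term is nonnegative and vanishes at $\nu=\mu_*$.

Apply this identity to $\upsilon$ and to $\eta$. Whatever nature chooses, the payoff from stopping is at least $r_1(\pi)$, and the payoff from continuing plus $\alpha\int V d\eta$ is at least $HV(\pi)$. Equality holds when nature chooses the tilted measures, which depend measurably on $\pi$ and give bounded payoffs.

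Let $g_n$ be the payoff at stage $n$, and let $\sigma$ be the stopping stage. If the decision maker always chooses an action attaining the maximum in $TV$, then iterated conditioning gives
$$V(\pi_0)\le\mathbb E\Big[\sum_{n<k,\ n\le\sigma}\alpha^ng_n+\alpha^kV(\pi_k)1_{\{\sigma\ge k\}}\Big]$$
against every policy of nature. If nature always chooses the tilted measures, the reverse inequality holds against every policy of the decision maker. Since $V$ is bounded and the $g_n$ are uniformly bounded below, we may let $k\to\infty$. This proves that $V=W$ and that the stated policy is optimal.

Finally, $e_N$ is absorbing, so $HW(e_N)=h_2(N)+\alpha W(e_N)$. The equation $W(e_N)=TW(e_N)$ then has the unique solution
$$W(e_N)=\max\{-C_{pN},\,h_2(N)/(1-\alpha)\}.$$
It follows that $HW(e_N)<-C_{pN}$ exactly when (3) holds. □

## Appendix B. Proof of Theorem 2

Put $a=\alpha/((1-\alpha)\theta_T)$ and $b=1/\theta_P$. The hypothesis is $a>b\ge0$. Fix
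$$0<\varepsilon<\alpha(1-\alpha)(a-b)/a .$$

**The instances.** An alarm sounds with probability $\varepsilon$ in state 1 and probability $1$ in state 2. For small $c>0$, take
$$p_{12}=c^2,\qquad h_2(1)=-h_2(2)=(1-\alpha)c/2,\qquad C_{p1}=C_{p2}=c/2-c^3 .$$
These instances satisfy (3) and the assumptions of Section 2.

Given the predicted probability $q$, the posterior $\zeta_q$ equals $q/m$ with probability $m=q+\varepsilon(1-q)$, and equals $0$ otherwise. Define $K_0u(q)=\mathbb E\,u(\zeta_q)$. This is the operator (1) for the identity transition matrix. It does not depend on $c$, and $Ku(x)=K_0u(q)$ with $q=x+c^2(1-x)$. Put
$$v(x)=x(1-x),\qquad v_1(x)=K_0v(x)=\frac{\varepsilon x(1-x)}{x+\varepsilon(1-x)} .$$
Then $\mathbb E\zeta_q=q$ and $\operatorname{Var}\zeta_q=v(q)-v_1(q)$.

**A nonconvex function.** Define the continuous functions
$$S=\sum_{n\ge0}\alpha^nK_0^nv,\qquad Q=\frac{1-\alpha}{2}\Big[(1-\alpha)(a-b)S-av\Big].$$
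Since $S-\alpha K_0S=v$, direct substitution gives
$$Q-\alpha K_0Q=-\frac{(1-\alpha)^2b}{2}\,v-\frac{\alpha^2}{2\theta_T}\,(v-v_1).\tag{7}$$

By Lemma 2, every term of $S$ is concave, so $S-\alpha v_1$ is concave. If $Q$ were convex, the smooth function $\alpha(1-\alpha)(a-b)v_1-av$ would therefore be convex on $[0,1]$. But $v_1''(0)=-2/\varepsilon$, so its second derivative at $0$ is
$$2a-2\alpha(1-\alpha)(a-b)/\varepsilon<0.$$
Thus $Q$ is not convex.

**Expansion of the value function.** Let $\varphi(x)=c(\tfrac12-x)+c^2Q(x)$. All error terms below are uniform in $x$ as $c\to0$.

For fixed $\theta$ and a random variable $Z$ with $\|Z\|_\infty=O(c)$, Taylor's theorem gives the usual mean–variance expansion
$$-\theta\log\mathbb Ee^{-Z/\theta}=\mathbb EZ-\frac{\operatorname{Var}Z}{2\theta}+O(c^3).$$
Applying it to the two terms of $H\varphi$ yields
$$\begin{aligned}H\varphi(x)={}&(1-\alpha)c(\tfrac12-x)-\frac{(1-\alpha)^2b}{2}c^2v(x)\\&+\alpha c(\tfrac12-q)+\alpha c^2K_0Q(q)-\frac{\alpha^2c^2}{2\theta_T}(v-v_1)(q)+O(c^3).\end{aligned}$$
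Since $|q-x|\le c^2$ and $K_0Q$, $v$ and $v_1$ are uniformly continuous, replacing $q$ by $x$ changes this expression by $o(c^2)$. Equation (7) then gives $H\varphi=\varphi+o(c^2)$.

Next, $S\ge0$ implies $Q(x)\ge-a(1-x)/2$. For $c\le2/a$ we therefore have $\varphi\ge-c/2$, and so $r_1=-c/2+c^3\le\varphi+c^3$. Consequently $\|T\varphi-\varphi\|_\infty=o(c^2)$, and the contraction property gives
$$\|W-\varphi\|_\infty\le\frac{\|T\varphi-\varphi\|_\infty}{1-\alpha}=o(c^2).$$

Thus $c^{-2}\big(W(x)-c(\tfrac12-x)\big)\to Q(x)$. A limit of convex functions is convex, so $W$ is nonconvex for all sufficiently small $c$. □

## Appendix C. Proof of Theorem 3

We first show that $K$ preserves nondecreasing functions. On the set $\{f_1+f_2>0\}$, put $m_q=(1-q)f_1+qf_2$, and put $t_q=qf_2/m_q$ wherever $m_q>0$. Then $Ku(x)=\int m_q\,u(t_q)\,d\lambda$, where $q>0$ is nondecreasing in $x$.

Let $u$ be nondecreasing and $0<q<q'\le1$. Since $t_{q'}\ge t_q$ wherever $m_{q'}>0$, and since $\int(f_2-f_1)\,d\lambda=0$,
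$$\int m_{q'}u(t_{q'})\,d\lambda-\int m_qu(t_q)\,d\lambda\ \ge\ (q'-q)\int(f_2-f_1)\big(u(t_q)-u(q)\big)\,d\lambda.$$
The right-hand side is nonnegative, because $t_q-q=q(1-q)(f_2-f_1)/m_q$ has the sign of $f_2-f_1$. Hence $Ku$ is nondecreasing.

The function $r_2$ is decreasing, and $r_1$ is nonincreasing by the first inequality in (6). It follows that $T$ preserves nonincreasing functions. Therefore $W$ is nonincreasing, and so is $-\theta_T\log K(e^{-\alpha W/\theta_T})$.

The difference $r_2-r_1$ is monotone in $x$. Indeed, it equals $\theta_P\log(L_1/L_2)$ with $L_1,L_2$ positive and affine, or is itself affine if $\theta_P=\infty$. Its values at $0$ and $1$ are $h_2(1)+C_{p1}$ and $h_2(2)+C_{p2}$, so it is nonincreasing by the second inequality in (6).

Thus $HW-r_1$ is continuous and nonincreasing, and the set $\Sigma$ on which it is negative has the stated form. The last assertion follows from Lemma 1. □

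## References

Albright SC (1979) Structural results for partially observable Markov decision processes. *Oper. Res.* 27(5):1041–1053.

Åström KJ (1969) Optimal control of Markov processes with incomplete state-information II: The convexity of the loss function. *J. Math. Anal. Appl.* 26:403–406.

Dupuis P, Ellis RS (1997) *A Weak Convergence Approach to the Theory of Large Deviations* (John Wiley & Sons, New York).

Grand-Clément J, Petrik M (2022) On the convex formulations of robust Markov decision processes. arXiv:2209.10187.

Hansen LP, Sargent TJ (2007) Recursive robust estimation and control without commitment. *J. Econom. Theory* 136:1–27.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301):13–30.

Howard RA, Matheson JE (1972) Risk-sensitive Markov decision processes. *Management Sci.* 18(7):356–369.

Kim MJ (2016) Robust control of partially observable failing systems. *Oper. Res.* 64(4):999–1014.

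Krishnamurthy V (2015) Structural results for partially observed Markov decision processes. arXiv:1512.03873.

Lovejoy WS (1987) Some monotonicity results for partially observed Markov decision processes. *Oper. Res.* 35(5):736–743.

Nakao H, Jiang R, Shen S (2019) Distributionally robust partially observable Markov decision process with moment-based ambiguity. arXiv:1906.05988.

Osogami T (2015) Robust partially observable Markov decision process. *Proc. 32nd Internat. Conf. Machine Learn.*

Smallwood RD, Sondik EJ (1973) The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* 21(5):1071–1088.
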